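# One Transport for Many Partition Trees: Sharp Bounds on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each hierarchical partition tree has its own Earth Mover's Distance and its own optimal transports. We ask whether one transport can be nearly optimal for many trees at once. We consider balanced trees on the circle whose folders are arcs, with cost equal to the tree metric raised to a power $0<\alpha<1$, and find the worst-case loss up to constants depending on $\alpha$ and the balance. The loss is $m^{1-\alpha}$ for $m$ trees. For all trees at once, and measures on $N=2^L$ equally spaced points, it is $N^{\alpha(1-\alpha)/(2-\alpha)}$. For each $\lambda\ge1$, some transport is within a factor $\lambda$ of optimal for all but a fraction $O(\lambda^{-2/\alpha})$ of the shifted dyadic trees, and this exponent is sharp. For finitely many such trees with no shared boundary points, we also determine how far the average of their distances is from being an Earth Mover's Distance. When $\alpha=1$, or on a torus of higher dimension, the loss is unbounded for two trees.

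**Keywords:** *earth mover's distance, partition trees, shifted dyadic grids, concave cost, simultaneous approximation*

## 1 Introduction

When data are organized by a partition tree, some nearby points are separated near the root. The usual remedy is to use several trees. To compare two probability measures, one computes the Earth Mover's Distance (EMD) on each tree and averages the results. Often, however, we also want to know which mass goes where, and each tree proposes a different transport. It is natural to ask how much the trees really disagree.

Coifman and Leeb [1] construct a near-optimal transport for a single balanced tree. They also show that an average of tree EMDs is equivalent to the EMD of a ground metric, provided that, up to constants, every tree cost dominates that metric and their average is dominated by it. Their example is the family of shifted dyadic trees on the circle. Such averaging goes back to [2, 3], is developed in [4, 5], and underlies the tree-sliced distances of [6]. In [7], a transport optimal for a tree is evaluated in the ground metric, and [8] gives algorithms for minimizing the largest of several costs. We have not found earlier bounds for the following question: *how close can one transport come to the optimum of every tree in a family?*

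We answer it for balanced trees on the circle whose folders are arcs, with cost exponent $0<\alpha<1$. In Section 4 we show that $m$ trees can be served with a loss of order $m^{1-\alpha}$, whatever their depth. In Section 5 we show that on $N$ equally spaced points, all trees can be served with a loss of order $N^{\alpha(1-\alpha)/(2-\alpha)}$. In Section 6 we fix a tolerance $\lambda$ and ask for what fraction of the dyadic shifts it must be exceeded. The averaging argument and Markov's inequality give $\lambda^{-1}$. The optimal transport for the cost $|x-y|^\alpha$ gives $\lambda^{-1/\alpha}$, and no better. The correct order is $\lambda^{-2/\alpha}$. One construction yields all three upper bounds, and one example shows that they are sharp (for $N$ a power of two).

The construction starts from the nested optimal matching for a concave cost [9, 10] and undoes part of the nesting. Undoing all of it gives a level-set matching of the kind studied in [11, 12]; see [13] for a comparison of such cost-independent rules. Our estimates identify how much should be undone.

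In Section 7 we return to averaging. A finite family satisfies the domination hypothesis of [1] only if all its tree metrics are equivalent. We replace that hypothesis, for finite families of arc trees, with a condition that is sufficient, and is also necessary when the trees share no boundary points. Section 8 gives a dual statement about Hölder functions and shows what fails when $\alpha=1$ and in higher dimensions.

## 2 Definitions, Notation, and Basic Results

### 2.1 Arc Trees and Transports

Let $\Omega=\mathbb R/\mathbb Z$. We write $|I|$ for length and $|x-y|$ for geodesic distance. Fix $0<B_L\le 1/2\le B_U<1$. An *arc tree* $\mathcal T$ is a partition tree of infinite depth with root $\Omega$, whose other folders are arcs $[a,b)$ satisfying

$$B_L\le |I|/|\hat I|\le B_U, \tag{1}$$

where $\hat I$ is the parent of $I$. This covers balanced trees on a finite weighted set that can be drawn with a common cyclic order of leaves: give each point an arc of length equal to its weight, and halve repeatedly below the leaves. The dyadic tree shifted by $t$ is denoted $\mathcal D_t$.

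Unless stated otherwise, $0<\alpha<1$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,B_L,B_U$. By (1), for all $x$ and $r>0$,

$$\sum_{I\ni x,\ |I|\le r}|I|^\alpha\lesssim r^\alpha,\qquad \sum_{I\ni x,\ |I|\ge r}|I|^{\alpha-1}\lesssim r^{\alpha-1}. \tag{2}$$

For $x\ne y$, let $d_{\mathcal T}(x,y)$ be the length of the smallest folder containing both points. A *transport* between Borel probability measures $p_1,p_2$ is a measure $\pi$ on $\Omega\times\Omega$ with these marginals. Put

$$\mathrm{cost}_{\mathcal T}(\pi)=\int d_{\mathcal T}(x,y)^\alpha\,d\pi,\qquad D_{\mathcal T}(p_1,p_2)=\inf_\pi \mathrm{cost}_{\mathcal T}(\pi).$$

We call $\pi$ *$K$-optimal for $\mathcal T$* if $\mathrm{cost}_{\mathcal T}(\pi)\le K D_{\mathcal T}(p_1,p_2)$. For $\mathcal T=\mathcal D_t$ we shorten the subscript to $t$. Define $\mathrm{cost}_\rho$ and $D_\rho$ in the same way from $\rho(x,y)=|x-y|^\alpha$. Since $d_{\mathcal T}(x,y)\ge|x-y|$, we have $D_\rho\le D_{\mathcal T}$.

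For finitely supported measures, with $p=p_1-p_2$, there is a well-known formula [2, 5]:

$$D_{\mathcal T}(p_1,p_2)=\sum_{I\ne\Omega}\omega_I|p(I)|,\qquad \omega_I=\tfrac12\big(|\hat I|^\alpha-|I|^\alpha\big)\asymp|I|^\alpha. \tag{3}$$

Indeed, the identity $d_{\mathcal T}(x,y)^\alpha=\sum_I\omega_I|\chi_I(x)-\chi_I(y)|$ gives the lower bound. It is attained by matching as much mass as possible inside each folder, working upward.

For a finitely supported signed measure $p$ of total mass zero, we write $D_{\mathcal T}(p)$ and $D_\rho(p)$ for the least costs of transporting $p^+$ to $p^-$. Ratios of costs are unchanged by scaling, so we leave our examples unnormalized.

### 2.2 General Facts about Cut Points

A *cut point* of $\mathcal T$ is an endpoint of a folder other than $\Omega$. For a cut point $z$, let $I_z$ be the largest such folder with left endpoint $z$. The *height* of $z$ is $h(z)=|\hat I_z|$. The endpoints of a folder $I\neq\Omega$ have height greater than $|I|$. Its interior cut points have height at most $|I|$, with equality for those separating its immediate subfolders.

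A *span* is an arc $J=(x,y]$ with $0<|J|\le1/2$. We represent a pair of distinct points by a span joining them. A cut point $z\in J$ is *tall for $J$* if $h(z)\ge|J|$.

**Lemma 1.** *(a) Cut points of height at least $r$ are at distance at least $B_Lr$ from each other. In particular, a span has at most $1+1/B_L$ tall points.*

*(b) If $J=(x,y]$ is a span and $H(J)$ is the largest height of a cut point in $J$, then*
$$|J|\le d_{\mathcal T}(x,y)\le H(J)\le 2d_{\mathcal T}(x,y).$$

*Proof.* For $r\le1$, the cut points of height at least $r$ are the endpoints of the maximal folders of length less than $r$. These folders partition $\Omega$ and have length at least $B_Lr$. This proves (a).

For (b), let $I$ be the smallest folder containing $x$ and $y$. If $J\subset I$, then $H(J)=|I|$. Otherwise $I$ contains the complementary arc and $J$ contains an endpoint of $I$, so $1/2\le|I|<H(J)\le1$. □

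### 2.3 Reduction to Alternating Measures

We first pass to finite supports. Let $\bar x$ be $x$ rounded up to a multiple of $1/N$, and let $\bar p_1,\bar p_2$ be the images of $p_1,p_2$ under this map.

**Lemma 2.** *Let $e_N(\mathcal T)=\int d_{\mathcal T}(x,\bar x)^\alpha\,d(p_1+p_2)$. Then $e_N(\mathcal T)\to0$ for every arc tree. Every transport $\bar\pi$ between $\bar p_1,\bar p_2$ gives a transport $\pi$ between $p_1,p_2$ such that, for all $\mathcal T$,*
$$\mathrm{cost}_{\mathcal T}(\pi)\le \mathrm{cost}_{\mathcal T}(\bar\pi)+e_N(\mathcal T).$$
*Also, $D_{\mathcal T}(\bar p_1,\bar p_2)\le D_{\mathcal T}(p_1,p_2)+e_N(\mathcal T)$.*

*Proof.* Each folder containing $x$ contains a right neighborhood of $x$. Hence $d_{\mathcal T}(x,\bar x)\to0$, and dominated convergence applies. To obtain $\pi$, sample $(\bar x,\bar y)$ from $\bar\pi$, and then sample $x$ and $y$ from $p_1$ and $p_2$ conditioned on their rounded values. Both estimates follow from the triangle inequality. □

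We may assume $p_1\neq p_2$, so that $D_\rho(p_1,p_2)>0$. Once $e_N(\mathcal T)\le D_\rho(p_1,p_2)$, a $K$-optimal $\bar\pi$ with $K\ge1$ gives a $3K$-optimal $\pi$. For large $N$ this condition holds for every tree of a given finite family, and for all shifts outside a set of arbitrarily small measure. It therefore suffices to prove the upper bounds of Sections 4–7 for finitely supported measures.

For such measures, choose a step function $F$ on $\Omega$ with

$$F(y)-F(x)=p([x,y)).$$

We call $p$ the *jump measure* of $F$. The jump measure of an indicator function has atoms $+1$ and $-1$ alternating around the circle, and we call it *alternating*. If $p^s$ is the jump measure of $\chi_{\{F>s\}}$, then $p^\pm=\int(p^s)^\pm ds$, and $|p(I)|=\int|p^s(I)|\,ds$ for every arc $I=[a,b)$. By (3),

$$D_{\mathcal T}(p)=\int D_{\mathcal T}(p^s)\,ds\quad\text{for every arc tree }\mathcal T. \tag{4}$$

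These integrals are finite sums. Given a transport for each $p^s$, we integrate in $s$ and leave the common mass of $p_1$ and $p_2$ in place. By (4), this preserves $K$-optimality.

## 3 Construction of a Common Transport

Fix an alternating measure $p\ne0$, the jump measure of an indicator $F$. A *matching* pairs its positive atoms with its negative atoms, and we regard it as a family of spans. By Birkhoff's theorem, every transport is a convex combination of matchings. For any matching $\mathcal M$,

$$F+\sum_{J\in\mathcal M}\chi_J\quad\text{is constant modulo }2, \tag{5}$$

since both terms change parity exactly at the atoms.

From now on let $\mathcal M$ be a matching that is optimal for $\rho$. Thus

$$\sum_{J\in\mathcal M}|J|^\alpha=D_\rho(p)\le D_{\mathcal T}(p). \tag{6}$$

The following is McCann's no-crossing rule [9].

**Lemma 3.** *Any two spans of $\mathcal M$ are nested or disjoint.*

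*Proof.* Otherwise their union is a proper arc, along which they are $(a,c]$ and $(b,d]$ with $a<b<c<d$. If the atoms $a,b$ have opposite signs, the pairs $\{a,b\},\{c,d\}$ are cheaper. If they have the same sign, the pairs $\{a,d\},\{b,c\}$ are cheaper by strict concavity. □

So $\mathcal M$ is a forest under inclusion, and we may speak of the children of a span. A *selection* assigns to each $J\in\mathcal M$ a subset $S(J)$ of its children. Given a selection, we label the spans from the top down. Maximal spans are *active*. A child of $J$ is *removed* if $J$ is active and the child belongs to $S(J)$. Otherwise it is active.

The *pieces* of $J$ are the components of $J\setminus\bigcup S(J)$. Let $\mathcal M^S$ consist of the pieces of all active spans. Every atom is an endpoint of exactly one member of $\mathcal M^S$. The atoms strictly inside a piece are paired with each other by $\mathcal M$, so their number is even, and the ends of the piece have opposite signs. Hence $\mathcal M^S$ is a matching.

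Selecting more children creates more pieces, while selecting fewer leaves more tall points to be crossed. We measure these two effects by

$$A(J)=\sum_{K\text{ a piece of }J}|K|^\alpha,\qquad U_{\mathcal T}(J)=\sum_{\substack{z\text{ tall for }J\\ z\text{ in an unselected child of }J}}h(z)^\alpha .$$

By concavity,

$$A(J)\le(1+\#S(J))^{1-\alpha}|J|^\alpha. \tag{7}$$

**Theorem 1.** *For every selection $S$ and every arc tree $\mathcal T$,*
$$\mathrm{cost}_{\mathcal T}(\mathcal M^S)\lesssim D_{\mathcal T}(p)+\sum_{J\in\mathcal M}\big(A(J)+U_{\mathcal T}(J)\big).$$

We prove two lemmas first. For a cut point $z$, let $k(z)$ be the number of spans of $\mathcal M$ that contain $z$ and have length at most $h(z)$. The first lemma says that we can afford one crossing of $z$ whenever this number is odd.

**Lemma 4.** $\displaystyle\sum_{z:\ k(z)\text{ odd}}h(z)^\alpha\lesssim D_{\mathcal T}(p).$

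*Proof.* The map $z\mapsto I_z$ is injective, and $B_Lh(z)\le|I_z|<h(z)$. So it suffices to sum $|I_z|^\alpha$. If $k(z)$ is odd, then $I=I_z$ has at least one of the following properties:

1. It contains an endpoint of some $J\in\mathcal M$ with $|J|>h(z)$.
2. At least half of it is covered by spans $J\in\mathcal M$ with $|J|\le h(z)$.
3. $F\ne F(z)$ on at least half of it.

Indeed, if the first fails, all points of $I$ lie in the same spans of length greater than $h(z)$. By (5), $F(x)\ne F(z)$ at every $x\in I$ that lies in none of the remaining spans.

By (2), folders of the first kind contribute $\lesssim\sum_J|J|^\alpha$. Those of the second kind contribute at most

$$2\sum_{J\in\mathcal M}\int_J\ \sum_{I\ni x,\ |I|\ge B_L|J|}|I|^{\alpha-1}\,dx\lesssim\sum_{J\in\mathcal M}|J|^\alpha .$$

Both contributions are controlled by (6).

For the third kind, let $x\in I$. The arc $[z,x)$ is a disjoint union of folders $I'\subsetneq I$ whose parents contain $x$. Therefore

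$$\frac{|I|}2\le\int_I|p([z,x))|\,dx\le \frac1{B_L}\sum_{I'\subsetneq I}|I'|\,|p(I')|.$$

Multiply by $|I|^{\alpha-1}$ and sum over these $I$. By (2) and (3), the result is

$$\lesssim\sum_{I'}|I'|\,|p(I')|\sum_{I\supset I'}|I|^{\alpha-1}\lesssim\sum_{I'}|I'|^\alpha|p(I')|\lesssim D_{\mathcal T}(p).\qquad\square$$

Let $Q_J$ be the set of endpoints of $J$ and of its selected children. Let $Y_J$ be the set of cut points $z\in J$ with $\mathrm{dist}(z,Q_J)\le h(z)<|J|$.

**Lemma 5.** $\displaystyle\sum_{z\in Y_J}h(z)^\alpha\lesssim A(J)+\sum_{J'\in S(J)}|J'|^\alpha.$

*Proof.* The right side equals $\sum_G|G|^\alpha$, where $G$ runs over the arcs into which $Q_J$ divides $J$. Fix $r=2^{-l}<|J|$, and consider the points $z\in Y_J$ with $r\le h(z)<2r$. By Lemma 1(a), the sets $J\cap(z-B_Lr/2,z+B_Lr/2)$ are disjoint. Each has length at least $B_Lr/2$ and lies within $3r$ of $Q_J$. The number of these points is therefore $\lesssim r^{-1}\sum_G\min(|G|,r)$. Consequently,

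$$\sum_{z\in Y_J}h(z)^\alpha\lesssim\sum_G\sum_{r=2^{-l}}r^{\alpha-1}\min(|G|,r)\lesssim\sum_G|G|^\alpha.\qquad\square$$

*Proof of Theorem 1.* In each piece $K$ of an active span $J$, choose a cut point $z$ of greatest height. By Lemma 1(b), the piece costs at most $h(z)^\alpha$, and $|K|\le h(z)$. Different pieces of the same $J$ give different points.

If $h(z)<|J|$, then $z\in Y_J$. If $z$ is tall for $J$ and lies in a child of $J$, that child is unselected, so $z$ is counted in $U_{\mathcal T}(J)$.

In the remaining case, $z$ is tall for $J$, and $J$ is the smallest span of $\mathcal M$ containing $z$. A given cut point arises in this way at most once. Let

$$J_1\supset J_2\supset\dots\supset J_k=J,\qquad k=k(z),$$

be the spans containing $z$ of length at most $h(z)$. If two consecutive spans $J_i,J_{i+1}$ are active, then $z$ is counted in $U_{\mathcal T}(J_i)$. Otherwise the labels alternate, because a child of a removed span is active. If $k$ is odd, $z$ is counted in Lemma 4. If $k$ is even, then $J_1$ is removed, since $J_k$ is active. In that case $J_1$ is a selected child of a span $J_0$ with $|J_1|\le h(z)<|J_0|$, and so $z\in Y_{J_0}$.

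Adding the cases gives

$$\mathrm{cost}_{\mathcal T}(\mathcal M^S)\le2\sum_J\sum_{z\in Y_J}h(z)^\alpha+2\sum_JU_{\mathcal T}(J)+\sum_{k(z)\text{ odd}}h(z)^\alpha .$$

Lemmas 4 and 5 and inequality (6) complete the proof. □

## 4 First Bound: Finitely Many Trees

**Theorem 2.** *Let $0<\alpha<1$. Given $m$ arc trees and two probability measures on the circle, some transport is $Cm^{1-\alpha}$-optimal for all $m$ trees, where $C=C(\alpha,B_L,B_U)$. The order $m^{1-\alpha}$ cannot be improved, even for shifted dyadic trees.*

*Proof of the upper bound.* By Section 2.3, we may take $p$ alternating. Select those children of $J$ that contain a point tall for $J$ in at least one of the trees. Then $U_{\mathcal T}(J)=0$ for each of them. Lemma 1(a) gives $\#S(J)\lesssim m$, so $A(J)\lesssim m^{1-\alpha}|J|^\alpha$ by (7). Now apply Theorem 1 and (6). □

The lower bounds come from an arc with many narrow slits. Let $b$ be an integer, let $q$ be the least odd integer greater than $b^{(1-\alpha)/\alpha}$, and let $N$ be a power of two with

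$$N\ge b^{(2-\alpha)/\alpha}. \tag{8}$$

We have $3\le q\le3b^{(1-\alpha)/\alpha}$. We assume $b\ge b_0(\alpha)$, where $b_0$ is large enough that (8) implies $(b+1)q/N\le1/2$. Put

$$z_j=\frac{jq}N,\qquad p=\sum_{j=0}^b\big(\delta_{z_j}-\delta_{z_{j+1}-1/N}\big). \tag{9}$$

This is the jump measure of the indicator of the $b+1$ *teeth* $(z_j,z_{j+1}-1/N]$.

**Lemma 6.** *For the measure (9), $D_{z_j}(p)\lesssim bN^{-\alpha}$ for $1\le j\le b$. Every transport $\pi$ satisfies*
$$\mathrm{cost}_{z_j}(\pi)\ge\tfrac18b^{2-\alpha}N^{-\alpha}$$
*for at least $b/2$ of these indices.*

*Proof.* Fix $j$. Match $z_0$ with $z_j-1/N$, and $z_j$ with $z_{b+1}-1/N$. Each of these pairs lies in a folder of $\mathcal D_{z_j}$ adjacent to $z_j$, of length at most $2(b+1)q/N$. Their cost is thus $\lesssim(bq/N)^\alpha\lesssim bN^{-\alpha}$.

For every other $k\in\{1,\dots,b\}$, match $z_k$ with $z_k-1/N$. Let $2^v$ be the largest power of two dividing $k-j$. Since $q$ is odd, this pair has tree distance $2^{v+1}/N$. At most $2b/2^v$ indices have a given $v$. These pairs therefore cost $\lesssim bN^{-\alpha}\sum_v2^{-v(1-\alpha)}$, which proves the first claim.

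For the second claim, view $\pi$ as a random matching. All its spans lie in $[0,1/2)$. Let $\theta_j$ be the probability that some span contains $z_j$. Such a span costs $1$ in $\mathcal D_{z_j}$, so $\mathrm{cost}_{z_j}(\pi)\ge\theta_j$. If at least half of the $\theta_j$ are at least $1/2$, we are done by (8).

Otherwise the expected number of uncovered points $z_j$ is at least $b/4$. Suppose a matching leaves $u$ of them uncovered. They divide $[0,1/2)$ into $u+1$ parts, and each span lies in one part. Each part contains a tooth, and by (5) the spans cover every tooth. By subadditivity of $r^\alpha$, the matching has $\rho$-cost at least $(u+1)((q-1)/N)^\alpha$. Hence, for every $j$,

$$\mathrm{cost}_{z_j}(\pi)\ge\mathrm{cost}_\rho(\pi)\ge\frac b4\Big(\frac{q-1}N\Big)^\alpha\ge\frac18b^{2-\alpha}N^{-\alpha}.\qquad\square$$

Taking $b=m$ proves the lower bound in Theorem 2. For $m<b_0$ the trivial lower bound $1$ suffices.

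## 5 Second Bound: Finitely Many Points

Let $\Omega_N=\{0,1/N,\dots,(N-1)/N\}$. For measures on $\Omega_N$, the loss eventually stops growing as trees are added.

**Theorem 3.** *Let $0<\alpha<1$. For any two probability measures on $\Omega_N$, some transport is*
$$C\,N^{\alpha(1-\alpha)/(2-\alpha)}\text{-optimal}$$
*for all arc trees satisfying (1), where $C=C(\alpha,B_L,B_U)$. If $N$ is a power of two, the least factor that can be guaranteed for $m$ arc trees and measures on $\Omega_N$ is*
$$\asymp\min\big(m,\ N^{\alpha/(2-\alpha)}\big)^{1-\alpha}.$$

*Proof.* By (4), we may take $p$ alternating and supported on $\Omega_N$. Let $r=N^{-(1-\alpha)/(2-\alpha)}$, so that

$$r^{-\alpha}=(Nr)^{\alpha(1-\alpha)}=N^{\alpha(1-\alpha)/(2-\alpha)}=:K.$$

Select all children of $J$ if $|J|\le r$, and none otherwise.

If $|J|>r$, then $A(J)=|J|^\alpha$, and Lemma 1(a) gives $U_{\mathcal T}(J)\lesssim1\le K|J|^\alpha$.

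If $|J|\le r$, then $U_{\mathcal T}(J)=0$. Writing $n_J=1+\#S(J)$, we obtain from (7)

$$A(J)\le n_J^{1-\alpha}|J|^\alpha=(N|J|)^{\alpha(1-\alpha)}\,(n_JN^{-\alpha})^{1-\alpha}\,(|J|^\alpha)^\alpha\le K\big(n_JN^{-\alpha}+|J|^\alpha\big).$$

Every span has length at least $1/N$, so $\sum_Jn_JN^{-\alpha}\le2(\#\mathcal M)N^{-\alpha}\le2D_\rho(p)$. Theorem 1 now gives the first claim. Together with Theorem 2, this gives the upper bound in the second.

For the lower bound, apply Lemma 6 with $b=\lfloor\min(m,N^{\alpha/(2-\alpha)})\rfloor$, using the trivial bound if $b<b_0$. □

## 6 Third Bound: Most Shifts of the Dyadic Tree

By Lemma 6, no constant factor can be guaranteed for all shifts. We now allow a small set of exceptions.

The optimal transport for $\rho$ is not the best choice here. Take the jump measure of an arc of length $r$ with a central slit of length $\theta r$, where $\theta=\theta(\alpha)$ is small. The $\rho$-optimal transport matches the two outer atoms and the two inner atoms. If $t$ lies in the slit, this costs $2$ in $\mathcal D_t$, whereas $D_t(p)\lesssim r^\alpha$. So a loss of order $\lambda=r^{-\alpha}$ occurs on a set of shifts of measure $\gtrsim\lambda^{-1/\alpha}$. A suitable selection doubles this exponent.

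**Theorem 4.** *Let $0<\alpha<1$ and $\lambda\ge1$. For any two probability measures on the circle there is a transport $\pi$, depending on $\lambda$, with*
$$\big|\{t:\ \pi\text{ is not }\lambda\text{-optimal for }\mathcal D_t\}\big|\lesssim\lambda^{-2/\alpha}.$$
*Conversely, for each $\lambda\geq1$ there is a pair of measures for which this set has measure $\gtrsim\lambda^{-2/\alpha}$ for every transport.*

We use the usual norm on weak $L^{1/\alpha}$, namely $\|X\|=\sup_E|E|^{\alpha-1}\int_E|X|$. Taking $E=\{X>u\}$ shows that

$$|\{X>u\}|\le(\|X\|/u)^{1/\alpha}. \tag{10}$$

In the other direction, if $X\ge0$ and $|\{X>u\}|\le(a/u)^{1/\alpha}$ for all $u>0$, then integration in $u$ gives $\|X\|\le a/(1-\alpha)$.

*Proof.* First let $p$ be alternating. For $J\in\mathcal M$, set

$$W_J=|J|^\alpha+\sum_{J'\text{ a child of }J}|J'|^\alpha,\qquad n_J=\big(\lambda W_J/|J|^\alpha\big)^{1/(1-\alpha)}\ge1.$$

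Select the children with $|J'|^\alpha>W_J/n_J$. There are at most $n_J$ of them, so (7) gives $A(J)\le2\lambda W_J$. Hence $\sum_JA(J)\le4\lambda D_\rho(p)$. The union $R_J$ of the unselected children has length

$$|R_J|\le W_J\,(W_J/n_J)^{(1-\alpha)/\alpha}=\lambda^{-1/\alpha}|J|.$$

The tree $\mathcal D_t$ has at most $2/r$ cut points of height at least $r$, and each is uniformly distributed when $t$ is. So $R_J$ contains one of them with probability at most $2|R_J|/r$. The sum defining $U_t(J)$ has at most three terms. As a function of $t$, it therefore satisfies

$$\|U_t(J)\|\lesssim|R_J|^\alpha\le|J|^\alpha/\lambda .$$

Now let $p$ be finitely supported. Apply this construction to each $p^s$ and integrate. Put $R=\int D_\rho(p^s)\,ds$, so that $R\le D_t(p)$ for all $t$ by (4). Theorem 1 and the triangle inequality for $\|\cdot\|$ give

$$\mathrm{cost}_t(\pi)\lesssim D_t(p)+\lambda R+X(t),\qquad \|X\|\lesssim R/\lambda .$$

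By (10), $X(t)\le\lambda R$ outside a set of measure $\lesssim\lambda^{-2/\alpha}$. Outside that set $\pi$ is $C\lambda$-optimal. Lemma 2 extends this to general measures. Rescaling $\lambda$ by a constant gives the stated bound, which is trivial for bounded $\lambda$.

For the converse, use the measure (9) with $b\asymp\lambda^{1/(1-\alpha)}$, large enough that the ratio of the two bounds in Lemma 6 exceeds $\lambda$. Let $N$ be the least power of two satisfying (8). For $t\in(z_j-1/N,z_j]$, the trees $\mathcal D_t$ and $\mathcal D_{z_j}$ induce the same metric on $\Omega_N$. Every transport thus fails to be $\lambda$-optimal on a set of measure at least

$$\frac b{2N}\gtrsim b^{-2(1-\alpha)/\alpha}\gtrsim\lambda^{-2/\alpha}.\qquad\square$$

## 7 Averaging Over Finitely Many Trees

Let $\mathcal T_1,\dots,\mathcal T_m$ be arc trees with height functions $h_i$, and let $w_i>0$ be weights summing to one. Put

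$$D_{ave}=\sum_iw_iD_{\mathcal T_i},\qquad \sigma(x,y)=\sum_iw_i\,d_{\mathcal T_i}(x,y)^\alpha .$$

If $D_{ave}$ is equivalent to the EMD of some ground metric, then testing on point masses shows that this metric is equivalent to $\sigma$. We always have $D_{ave}\le D_\sigma$. So the number

$$\Gamma=\sup_{p_1\ne p_2}\frac{D_\sigma(p_1,p_2)}{D_{ave}(p_1,p_2)}$$

measures how far $D_{ave}$ is from being an EMD.

For a span $J$, let $Z_i(J)$ be its set of tall points in $\mathcal T_i$, and let $Z(J)=\bigcup_iZ_i(J)$. For $P\subset Z(J)$, call the components of $J\setminus P$ *gaps*. Define

$$\Phi(J,P)=\sum_{\text{gaps }G}|G|^\alpha+\sum_iw_i\sum_{z\in Z_i(J)\setminus P}h_i(z)^\alpha,\qquad \Lambda=\sup_J\ \min_{P\subset Z(J)}\frac{\Phi(J,P)}{|J|^\alpha}.$$

The number $\Lambda$ depends only on the weights and on the positions and heights of the cut points. Subadditivity gives $\Lambda\ge1$, and the choice $P=Z(J)$ gives $\Lambda\lesssim m^{1-\alpha}$.

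**Theorem 5.** *Let $0<\alpha<1$. Then $\Gamma\lesssim\Lambda$. If no two of the trees share a cut point, then $\Gamma\asymp\Lambda$.*

*Proof.* For the upper bound, Lemma 2 and (4) again reduce us to alternating $p$. For each $J\in\mathcal M$, take a minimizing $P$ and select the children that meet it. Two pieces of $J$ are separated by a point of $P$, so each gap meets at most one piece. Subadditivity gives $A(J)\le\sum_G|G|^\alpha$. Hence

$$A(J)+\sum_iw_iU_{\mathcal T_i}(J)\le\Phi(J,P)\le\Lambda|J|^\alpha .$$

Averaging Theorem 1 over the trees gives $D_\sigma(p)\lesssim\Lambda D_{ave}(p)$.

For the lower bound, fix a span $J=(a,b]$, and write $Z_i=Z_i(J)$ and $Z=Z(J)$. For small $\epsilon>0$, let $E=J\setminus\bigcup_{z\in Z}(z-\epsilon,z]$. The jump measure of $\chi_E$ is

$$p=\delta_a-\delta_b+\sum_{z\in Z}(\delta_z-\delta_{z-\epsilon}).$$

We estimate $D_{\mathcal T_i}(p)$ by (3). The set $E$ contains no cut point of height at least $|J|$, so $p(I)=0$ whenever $|I|\ge|J|$. On the smaller folders, the atoms $a,b$ and the boundedly many pairs with $z\in Z_i$ contribute $\lesssim|J|^\alpha$, by (2). A point $z\in Z\setminus Z_i$ is not a cut point of $\mathcal T_i$, so its pair contributes at most $d_{\mathcal T_i}(z-\epsilon,z)^\alpha$, which tends to zero with $\epsilon$. Thus $D_{ave}(p)\lesssim|J|^\alpha$ for small $\epsilon$.

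Now take a matching optimal for $\sigma$, and let $P$ be the set of points of $Z$ lying in none of its spans. By both parts of Lemma 1, its cost in $\mathcal T_i$ is $\gtrsim\sum_{z\in Z_i\setminus P}h_i(z)^\alpha$.

We claim that its $\rho$-cost is at least $\frac12\sum_G|G\cap E|^\alpha$. If $P\ne\emptyset$, then by (5) its spans cover $E$. Each span lies in one component of $\Omega\setminus P$, and each component contains at most two gaps, so the claim follows by subadditivity. If $P=\emptyset$, the spans cover either $E$ or its complement, and the claim follows from $|E|\le1/2$.

Therefore $D_\sigma(p)\gtrsim\min_P\Phi(J,P)-o(1)$ as $\epsilon\to0$. Dividing by $|J|^\alpha$ and taking the supremum over $J$ completes the proof. □

**Corollary 1.** *Let $0<\alpha<1$, and give equal weights to $m$ shifted dyadic trees. If the shifts are $0,1/m,\dots,(m-1)/m$, then $\Gamma\lesssim1$, uniformly in $m$. If they are independent and uniformly distributed, then $\Gamma\asymp m^{1-\alpha}$ almost surely.*

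*Proof.* In the first case, the $m2^l$ endpoints of the level $l$ folders, counted with multiplicity, are spread evenly over the subgroup $G_l=2^{-l}\mathbb Z+m^{-1}\mathbb Z$ of $\Omega$. These subgroups increase with $l$. Given $J$, let $P$ consist of one point of $J\cap G_l$, for the least $l\geq1$ making this set nonempty. This point is tall in some tree, by Lemma 1(b). For every $l$, the set $J\setminus P$ contains at most a fraction $|J|$ of $G_l$. Hence

$$\Phi(J,P)\le2|J|^\alpha+\sum_{l\geq1:\ 2^{1-l}\ge|J|}2^{(1-l)\alpha}\,2^l|J|\lesssim|J|^\alpha .$$

In the second case, almost surely no two shifts $t_j$ differ by a dyadic rational, so the trees share no cut points. Also almost surely, the sequence $(2^lt_1,\dots,2^lt_m)$ is dense in $\Omega^m$, because doubling is ergodic. Let $\eta=m^{-(1-\alpha)/\alpha}$. Choose $l\ge1$ such that each $2^lt_j$ is within $\eta/(4m)$ of $(j-\frac12)\eta/m$.

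The span $J=(0,\eta2^{-l}]$ then contains a cut point of each tree of height at least $|J|/\eta$. These $m$ points are at distance at least $|J|/(4m)$ from each other and from the ends of $J$. If $P$ contains at least half of them, the first sum in $\Phi$ is $\gtrsim m^{1-\alpha}|J|^\alpha$. Otherwise the second is at least $\frac12\eta^{-\alpha}|J|^\alpha=\frac12m^{1-\alpha}|J|^\alpha$. □

Equally spaced shifts thus give the conclusion of the averaging theorem of [1], although for odd $m\ge3$ they violate its hypothesis. The statement about random shifts uses the infinite depth of the trees, since the level $l$ in its proof may be very large.

## 8 Additional Theoretical Results

### 8.1 Splitting Hölder Functions Among Trees

Intersections of shifted dyadic function spaces are known to recover classical spaces; see [14] for BMO. The dual of Theorem 2 describes sums of such spaces.

**Corollary 2.** *Let $0<\alpha<1$, let $\mathcal T_1,\dots,\mathcal T_m$ be arc trees, and let $w_i>0$. Suppose that*
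$$|f(x)-f(y)|\le\sum_iw_i\,d_{\mathcal T_i}(x,y)^\alpha\quad\text{for all }x,y.$$
*Then $f=\sum_if_i$, where $|f_i(x)-f_i(y)|\le Kw_i\,d_{\mathcal T_i}(x,y)^\alpha$ and $K\lesssim m^{1-\alpha}$. This order is sharp.*

*Proof.* We may assume $f(0)=0$. Fix a finite set $X\ni0$, and let $K$ be the factor in Theorem 2. For $p$ of total mass zero on $X$, that theorem gives $\pi$ with

$$\int f\,dp\le\sum_iw_i\,\mathrm{cost}_{\mathcal T_i}(\pi)\le K\sum_iw_iD_{\mathcal T_i}(p).$$

Let $B_i$ be the compact convex set of functions on $X$ that vanish at $0$ and satisfy the bound required of $f_i$. By Kantorovich–Rubinstein duality [15], $Kw_iD_{\mathcal T_i}(p)=\max_{g\in B_i}\int g\,dp$. Separation of convex sets gives $f|_X\in\sum_iB_i$. Tychonoff's theorem then gives a splitting on all of $\Omega$.

Conversely, by the same duality, splitting with a constant $K$ implies $D_\sigma\le KD_{ave}$ for finitely supported measures. Lemma 6, with $b=m$ and equal weights, forces $K\gtrsim m^{1-\alpha}$. □

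### 8.2 The Exponent $\alpha=1$

**Theorem 6.** *Let $\alpha=1$, and suppose $t$ is not a dyadic rational. For every $K$ there is a pair of probability measures for which no transport is $K$-optimal for both $\mathcal D_0$ and $\mathcal D_t$.*

*Proof.* Let $E$ be a $2^{-L}$-periodic union of $2^L$ short spans that contains $t+2^{-L}\mathbb Z$ and misses $2^{-L}\mathbb Z$. Let $p$ be the jump measure of $\chi_E$. In either tree, each folder of length $2^{-L}$ contains one atom of each sign. So $D_0(p)\le1$ and $D_t(p)\le1$.

For $1\le l\le L$, the level $l$ endpoints of the two trees alternate around the circle. Each of the $2^{l+1}$ cells of the common refinement has $p$-measure $\pm1$. Any transport therefore moves mass at least $2^l$ between points that one of the trees separates at level $l$. The dyadic distance between two points is the sum of $2^{-l}$ over the levels that separate them. Hence $\mathrm{cost}_0(\pi)+\mathrm{cost}_t(\pi)\ge L$, and we take $L>2K$. □

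### 8.3 Tori of Higher Dimension

Let $\mathcal D_t$ now be the tree of dyadic cubes on $\Omega^n$, shifted by $t\in\Omega^n$. As in [1], the tree distance is the volume of the smallest common folder, so the cost is its side length raised to the power $n\alpha$. Constants may now depend on $n$. The obstruction below is the alternating rectangle familiar from the study of sums $g(x)+h(y)$; see [16].

**Theorem 7.** *Let $n\ge2$ and $0<\alpha<1/n$.*

*(a) No finite factor can be guaranteed for the two shifts $0$ and $(1/3,\dots,1/3)$.*

*(b) For any two probability measures, there is a transport that, for every $\lambda\ge1$, is $\lambda$-optimal outside a set of shifts of measure $\lesssim\lambda^{-1/(n\alpha)}$. This order is sharp, even if the transport may depend on $\lambda$.*

*Proof.* Put alternating unit charges at the corners of a small square parallel to the first two axes. Every transport is a mixture of the horizontal and vertical matchings, and gives weight at least $1/2$ to one of them.

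For (a), center the square at $(0,1/3,0,\dots,0)$ and let its side tend to zero. In the first tree, the horizontal matching costs $2$ and the cost of the vertical matching tends to zero. In the second tree the roles are reversed.

For the lower bound in (b), let the side be $\epsilon=2^{-L}\le1/4$. For a random shift in one coordinate, two points at distance $\epsilon$ have dyadic distance $1$ with probability $2\epsilon$, and dyadic distance $2\epsilon$ with probability $1/2$. So, with probability $\epsilon$, the matching of weight at least $1/2$ costs $2$ while the other costs $2(2\epsilon)^{n\alpha}$. The loss is then at least $\frac12(2\epsilon)^{-n\alpha}$. This exceeds $\lambda$ for a suitable $\epsilon\asymp\lambda^{-1/(n\alpha)}$.

For the upper bound, take $\pi$ optimal for $\rho(x,y)=|x-y|_\infty^{n\alpha}$. The smallest folder containing $x$ and $y$ has side at least $r$ with probability at most $2n|x-y|_\infty/r$. Thus $t\mapsto d_t(x,y)^\alpha$ has weak $L^{1/(n\alpha)}$ norm $\lesssim\rho(x,y)$. Integrating against $\pi$ shows that $t\mapsto\mathrm{cost}_t(\pi)$ has norm $\lesssim D_\rho$. Since $D_\rho\le D_t$, the claim follows from (10), with $n\alpha$ in place of $\alpha$. □

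The last argument also applies when $n=1$, where it gives the bound $\lambda^{-1/\alpha}$ for the $\rho$-optimal transport. Theorems 4 and 7 together show that, for $0<n\alpha<1$, a better choice of transport improves this exponent only on the circle.
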